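# Compressive Robust Principal Component Analysis at the Degrees-of-Freedom Limit: Operator Design and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive robust principal component analysis (CRPCA), an $n\times n$ matrix $L$ of rank $r=\gamma n$ and a matrix $S$ with $s=\rho n^2$ nonzero entries are recovered from linear measurements of $L+S$. The pair has $d=r(2n-r)+s$ degrees of freedom, and fewer than $d$ measurements never suffice. We show that $d+1$ measurements do suffice, in polynomial time. The result holds in the standard random model, for every power ratio between $L$ and $S$, in an explicit region that contains all $(\rho,\gamma)$ with $\rho+\gamma(2-\gamma)\le 1/2$. The operator is a Gaussian matrix preceded by a fixed entrywise weighting. With $d+\epsilon n^2$ measurements, the dynamic range of the weights and the noise amplification are at most $\exp(O(\log^2(1/\epsilon)))$, regardless of $n$.

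## I. Introduction

Many data matrices are the sum of a low-rank background and sparse outliers. Robust PCA [2] separates the two when every entry is observed. CRPCA asks for the same separation from
$$y=\mathcal A(X)+z,\qquad X=L+S,\tag{1}$$
where $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ is linear and $z$ is noise. The basic question is how small $m$ can be if decoding must be efficient.

Counting parameters gives the lower bound
$$m\ge d=r(2n-r)+s,\qquad d/n^2\to\alpha_0:=\rho+\gamma(2-\gamma).$$
He, Ma and Yuan [1] developed improved turbo message passing (ITMP) for rotationally invariant operators and compared it with this bound. ITMP came closer than the convex and greedy methods they tested, but a clear gap remained. They attributed it to the need to learn the support of $S$. We show that this gap can be closed by changing the operator.

Our contributions are as follows.

- **Contribution 1** *(Reaching the degrees of freedom)*: We construct an operator with $m=d+1$ and a polynomial-time iteration that converges geometrically to $(L,S)$ with probability tending to one (Theorem 2). This covers every $(\rho,\gamma)$ with $\alpha_0\le1/2$, and an interval of ranks for every $\rho<1$. No decoder succeeds with $m<d$ (Lemma 6).
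- **Contribution 2** *(Stability)*: For $m=d+\epsilon n^2$, the error is at most $\exp(O(\log^2(1/\epsilon)))$ times the noise level. Even $m=d+1$ costs only $O(\log^2n)$ extra bits of precision per measurement.
- **Contribution 3** *(Stable separation at linear rank)*: The decoder must separate an uncompressed block whose rank is proportional to its size, with error proportional to an arbitrary perturbation. We obtain this from a turbo iteration, without assuming that its errors are independent.

The idea is to use measurements more than once. A block whose weight is much larger than all later weights can be read in full, at the temporary price of one measurement per entry. Once its two components are approximately known, the block lies near a subspace whose dimension is its number of degrees of freedom. The other measurements are then released for the next block. The last blocks shrink geometrically, so almost nothing is left unused.

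### A. Prior Work Related to Contribution 1

The guarantees of Wright et al. [3] and of Tanner and Vary [4] need a constant or logarithmic multiple of $d$ measurements. McCoy and Tropp [5] found sharp thresholds for convex demixing when one component is randomly rotated.

For sparse vectors alone, Wu and Verdú [6] identified the optimal rate. Spatial coupling attains it with vanishing mean-square error, as proposed by Krzakala et al. [7] and proved by Donoho, Javanmard and Montanari [8]. That construction oversamples a negligible part of the signal. In CRPCA, low rank imposes no constraint on a block with at most $r$ rows. Our first block therefore holds a constant fraction of the matrix, and its surplus measurements have to be recovered.

### B. Prior Work Related to Contribution 2

Our weighting is a form of power allocation with successive decoding, as in sparse superposition codes [9], [10]. Column scaling for compressed sensing appears in [11], and the benefit of widely spread amplitudes in [12]. Dimension-free noise sensitivity near the optimal rate was proved for i.i.d. vectors in [8]. We know of no earlier result of this kind for CRPCA.

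### C. Prior Work Related to Contribution 3

Separating a seed block and extending by $\ell_1$ regression is due to Liu et al. [13]; see also [14]. Our turbo iteration follows [1], [15] and [16]. He et al. [16] conjectured its state evolution, and Yun and Dudeja [17] proved the first three steps for symmetric rotationally invariant signals. We prove the version we need, for Gaussian factors and any fixed number of steps, using graph matrices [18] in the manner of [19]. Our trimming rule is from [20].

### D. Organization and Notation

Section II gives the operator and the decoder. Section III analyzes their components, Section IV proves the main theorem, and Section V evaluates its region. The remaining proofs are in the appendices.

Constants $c,C>0$ depend only on the model parameters, and "w.h.p." means with probability tending to one. We write $\circ$ for the entrywise product, $\|\cdot\|_p$ for entrywise norms and $\|\cdot\|_*$ for the nuclear norm. The normalized norms are
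$$\|X\|=\|X\|_F/n,\qquad |X|_*=n^{-3/2}\|X\|_*,\qquad |X|_{4/3}=n^{-3/2}\|X\|_{4/3},$$
and $\|y\|=\|y\|_2/n$ for vectors. Set $|X|_\diamond=\min_{X=X'+X''}(|X'|_*+|X''|_{4/3})$. Then $|X|_*\le\|X\|$. If $X$ has at most $\zeta n^2$ nonzero entries, then $|X|_{4/3}\le\zeta^{1/4}\|X\|$.

$P_E$ is the projection onto a subspace or a set of entries $E$, and $\mathrm{clip}_\omega$ is the projection onto $[-\omega,\omega]$. A subset of $[k]^2$ is *$\zeta$-thin* if it has at most $\zeta k$ entries in every row and column. We use standard concentration inequalities [21] and singular subspace perturbation bounds [22] freely.

## II. Operator Design and Decoding Algorithm

### A. System Model

We use the signal model of the experiments in [1], with a fixed support size and an arbitrary power ratio.

**Assumption 1.** The parameters $\rho,\gamma\in(0,1)$ and $\sigma_S>0$ are fixed and known. Let $r=\lfloor\gamma n\rfloor$ and $s=\lfloor\rho n^2\rfloor$. We have $L=FG^T/\sqrt r$ with independent standard Gaussian $F,G\in\mathbb R^{n\times r}$. Independently, $S$ has a uniformly random support $\Omega$ of size $s$ and i.i.d. $\mathcal N(0,\sigma_S^2)$ values on it. The noise satisfies $\|z\|\le\sigma$ for a known $\sigma\ge0$, and $(L,S,z)$ is independent of the operator.

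Let
$$a=\min_{\lambda\ge0}\Big\{\rho(1+\lambda^2)+(1-\rho)\,\mathbb E\big(|\mathcal N(0,1)|-\lambda\big)_+^2\Big\}\in(\rho,1)$$
be the minimax risk of soft thresholding, and let $\lambda$ denote the minimizer. Put $\gamma_\star=\min\{1/2,\,1-\sqrt a\}$.

**Assumption 2.** $\gamma<\gamma_\star\sqrt{\alpha_0}$.

**Lemma 1.** *Assumption 2 implies $\alpha_0<1$. It holds whenever $\alpha_0\le1/2$.*

*Proof.* The ratio $\gamma^2/\alpha_0$ increases with $\gamma$. At $\gamma=\gamma_\star$ we have $\alpha_0\le\rho+1-a<1$. So Assumption 2 forces $\gamma<\gamma_\star$, and hence $\alpha_0<1$.

If $\alpha_0\le1/2$, monotonicity gives $\gamma/\sqrt{\alpha_0}\le x:=\sqrt2-\sqrt{1+2\rho}<1/2$. Expanding the square and using $\sqrt{1+2\rho}\le1+\rho$ gives $(1-x)^2>0.34+1.17\rho$. The trial threshold $2/3$ gives $a<0.31+1.14\rho$. Thus $x<1-\sqrt a$. ∎

### B. The Weighted Gaussian Operator

Let $m=d+g\le n^2$, where $g\ge1$ and $\epsilon:=g/n^2\le1/2$. Fix $\kappa$ with $\gamma/\gamma_\star<\kappa<\sqrt{\alpha_0}$, and put $k=\lfloor\kappa n\rfloor$. Then
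$$\gamma_0:=\gamma/\kappa<1/2,\qquad b_0:=\gamma_0(2-\gamma_0)<1-a.\tag{2}$$
Partition $[n]^2$ into blocks $B_1,\dots,B_K$, in this order.

1. The *seed* is $B_1=[k]^2$.
2. The *strips* $B_2,\dots,B_{K_0}$ divide $[k]\times(k,n]$ into groups of columns and $(k,n]\times[k]$ into groups of rows. Each has at most $\rho(n-k)^2/2$ entries, and $K_0\le C$.
3. The *corner* $(k,n]^2$ is divided successively. Suppose $R$ entries remain. If $R\le g/2$, the next block takes them all. Otherwise it takes $\lfloor\rho R/2\rfloor$ entries if $R>\log n$, and one entry if $R\le\log n$.

The last case occurs only when $g<2\log n$, so $K\le C\log(1/\epsilon)$. We write $X_i$ for the restriction of $X$ to $B_i$.

Let $\delta=c_0\epsilon^{128}$ for a small constant $c_0$, and let $W$ equal $w_i=\delta^{i-1}$ on $B_i$. The operator is
$$\mathcal A(X)=A\,\mathrm{vec}(W\circ X),\tag{3}$$
where $A\in\mathbb R^{m\times n^2}$ has i.i.d. $\mathcal N(0,n^{-2})$ entries.

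### C. Details for the Initialization

Let $A_1$ consist of the columns of $A$ indexed by the seed. View $Y=A_1^+y$ as a $k\times k$ matrix.

Fix $b$ and an integer $\ell_0$ with $b_0<b<(1-3/\ell_0)(1-a)$. Split $[0,1]$ into $\ell_0$ equal intervals $I_\ell$, and draw i.i.d. uniform variables $\upsilon_{ij}$. *Fold* $\ell$ is the set of entries with $\upsilon_{ij}\in I_\ell$. Its mask $D_{ij}=\min\{1,\ell_0\,\mathrm{dist}(\upsilon_{ij},I_\ell)\}$ vanishes on the fold and has mean $\bar D\ge1-3/\ell_0$.

For each fold, run $t_0$ steps of
$$M^{(0)}=0,\qquad R^{(t)}=M^{(t)}+\chi_t\,D\circ\mathrm{clip}_{\lambda\sqrt{v_t}}\big(Y-M^{(t)}\big),\qquad M^{(t+1)}=f_t\big(R^{(t)}\big).\tag{4}$$
Here an odd function $f$ acts on singular values by $x\mapsto\sqrt k f(x/\sqrt k)$. Theorem 1 supplies $\chi_t$, $v_t$ and $f_t$. Call the result $M_\ell$.

The law $p_S=(1-\rho)\delta_0+\rho\mathcal N(0,\sigma_S^2)$ has a Fourier transform whose reciprocal is a constant plus a Schwartz function. So there is a finite signed measure $\mu$ with $\mu*p_S=\delta_0$. For $\omega>0$, the function $\psi=\mathrm{clip}_\omega*\mu$ is $C$-Lipschitz and satisfies
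$$\|\psi\|_\infty\le C\omega,\qquad \psi*p_S=\mathrm{clip}_\omega.\tag{5}$$
For a small constant $\eta$, define
$$L^\circ=M_\ell+\psi(Y-M_\ell)\ \text{ entrywise on fold }\ell,\qquad \Omega^\circ=\{(i,j):|Y_{ij}-L^\circ_{ij}|>\sqrt\eta\}.\tag{6}$$

### D. Details for the Separation of a Block

The decoder maintains $\tilde X$ and $\tau$ with
$$\|W\circ(\tilde X-X)\|\le\tau.\tag{7}$$
Block $i$ then has error at most $e_i=\tau/w_i$. We call it *resolved* if $e_i\le\sqrt\delta$. For each resolved block we compute an estimate $\tilde L_i$ and an affine map $Q_i$.

**Seed.** Put $\zeta=\eta^{1/3}$ and
$$\|E\|_\sharp^2=\frac1{2k}\Big(\sum_i\|E_{i\cdot}\|_1^2+\sum_j\|E_{\cdot j}\|_1^2\Big).$$
This norm is at most $\|E\|_F$, and at most $\sqrt\zeta\|E\|_F$ if $E$ has $\zeta$-thin support. Start from $M=L^\circ$ and repeat the following $\lceil\log_2(1/e_1)\rceil$ times.

1. Let $\hat T$ be the tangent space to the rank-$r$ matrices at the best rank-$r$ approximation of $M$.
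2. Find the entries of $P_{(\Omega^\circ)^c}(\tilde X_1-M)$ that are among the $\lceil2\zeta k\rceil$ largest in magnitude in both their row and their column. Let $\Lambda$ be the union of these positions with $\Omega^\circ$.
3. Minimize $\|P_{\Lambda^c}(\tilde X_1-M')\|_\sharp$ over $M'\in\hat T$. Let the new $M$ be the projection of the minimizer onto $\{M:\|M-L^\circ\|_{op}\le\eta\sqrt k\}$.

Let $\tilde L_1$ be the best rank-$r$ approximation of the final $M$, with column space $\hat U$ and row space $\hat V$. Put $Q_1(L')=P_{\hat U}^\perp L'P_{\hat V}^\perp$.

**Strips.** In a column strip, each column of $\tilde L_i$ is an $\ell_1$-closest point of $\hat U$ to the corresponding column of $\tilde X_i$. Put $Q_i(L')=P_{\hat U}^\perp L'$. Row strips are treated symmetrically.

**Corner.** Assemble the estimates of the row strips into $\tilde L_{\rm row}$ and those of the column strips into $\tilde L_{\rm col}$. Project both onto the operator norm ball of radius $9\sqrt{n/\gamma}$. Let $\tilde L_i$ be the restriction of $\tilde L_{\rm row}\tilde L_1^+\tilde L_{\rm col}$ to $B_i$, and put $Q_i(L')=L'-\tilde L_i$.

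In all three cases, set $\tilde S_i=\tilde X_i-\tilde L_i$ and let $\tilde\Omega_i$ be the set where $|\tilde S_i|>\delta^{-1/16}e_i$. For a large constant $C_1$, let $\mathcal K_i$ be the convex set of sums $L'+S'$ of matrices on $B_i$ such that
$$\|L'-\tilde L_i\|+\|S'-\tilde S_i\|\le C_1e_i,\qquad |Q_i(L')|_*+|P_{\tilde\Omega_i^c}S'|_{4/3}\le C_1\delta^{1/32}e_i.\tag{8}$$

### E. Overall Algorithm

**Algorithm 1.**

1. Compute $L^\circ$ and $\Omega^\circ$. Set $\tilde X=0$ and $\tau=\tau_0:=2+\sigma_S$.
2. Repeat the following $t$ times, stopping early if $\tau<\sigma/\delta$.
   - Let $j$ be the first unresolved block, or $K+1$ if there is none.
   - Replace $\tilde X$ by a minimizer of $\|y-\mathcal A(X')\|$ subject to $X'_i\in\mathcal K_i$ for $i<j$ and $X'_i=0$ for $i>j$.
   - Halve $\tau$.
3. If all blocks are resolved, output $\hat L^{(t)}=\sum_i\tilde L_i$ and $\hat S^{(t)}=\sum_i\tilde S_i$. Otherwise output zeros.

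The constants are chosen in the order $\eta$, then $(\omega,t_0)$, then $C_1$, then $c_0$. Every step is a linear-algebra operation, an evaluation of a fixed scalar function, or a convex program. The estimates below have constant-factor slack, so $O(t+\log^2n)$ bits of accuracy suffice. The number of arithmetic operations is polynomial in $n$ and $t$.

## III. Asymptotic Performance Analysis

### A. Preliminaries

Let $U$ and $V$ be the column and row spaces of $L_1$, and let $T=\{H:P_U^\perp HP_V^\perp=0\}$. The spaces $U,V$ are independent and uniformly distributed. W.h.p.,
$$\|L\|+\|S\|\le\tau_0,\quad \|L\|_{op}\le9\sqrt{n/\gamma},\quad \sigma_r(L_1)\ge c\sqrt n,\quad \|A\|_{op}\le3,\quad \|A_1^+\|_{op}\le C.$$
The last bound uses $\kappa^2<\alpha_0$. We make two reductions.

First, compare the law of $\Omega$ outside the corner with i.i.d. Bernoulli$(\rho)$ sampling. The density ratio is at most
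$$\frac{\max_x\mathbb P\big(\mathrm{Bin}((n-k)^2,\rho)=x\big)}{\mathbb P\big(\mathrm{Bin}(n^2,\rho)=s\big)}\le C.$$
High-probability statements about the seed and strips therefore transfer from the i.i.d. model. In Theorem 1 and Lemmas 2 and 3 we take the entries of $S$ to be i.i.d. with law $p_S$.

Second, $Y-X_1=A_1^+u$, where $u$ is the contribution of the other blocks and the noise. The matrix $A_1$ is rotationally invariant and independent of $(u,L,S)$. Hence the direction of $A_1^+u$ is uniform and independent of $(L,S)$, and we can write
$$Y=L_1+S_1+\nu Z,\qquad 0\le\nu\le C(\delta+\sigma)\ \text{ w.h.p.}\tag{9}$$
Here $Z$ is standard Gaussian and independent of $(L,S)$. The scalar $\nu$ may depend on everything.

### B. State Evolution on the Seed

**Theorem 1 (State evolution).** *Let $\nu=0$ and fix a fold. There are $\theta<1$, numbers $v_t\le\theta^t$, bounded numbers $\chi_t$ and uniformly Lipschitz odd functions $f_t$ with the following property. For every fixed $t$, each entry of $M^{(t)}-L_1$ converges in law to $\mathcal N(0,v_t)$.*

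*Proof.* See Appendix A. ∎

State evolution says nothing about exceptional rows or singular vectors. Step (6) removes them.

**Lemma 2 (Accuracy in operator norm).** *For every small $\eta>0$ there are $\omega$, $t_0$ and $\nu_0>0$ such that w.h.p., simultaneously for all $\nu\in[0,\nu_0]$, we have $\|L^\circ-L_1\|_{op}\le\eta\sqrt k$ and the set $\Omega^\circ\triangle(\Omega\cap B_1)$ is $\zeta$-thin.*

*Proof.* See Appendix B. ∎

### C. Local Geometry of the Blocks

**Lemma 3 (Identifiability).** *W.h.p. the following hold.*

1. *For every column $s'$ of $S$ restricted to its first $k$ rows, and every $x\in U$,*
$$\langle\mathrm{sgn}\,s',x\rangle+\sum_{i:s'_i=0}|x_i|\ge c\sqrt k\,\|x\|_2.$$
*The same holds for rows and $V$.*
2. *For every $H\in T$, we have $\|P_{\Omega^c}H\|_\sharp\ge c\|H\|_F$.*

*Proof.* See Appendix C. ∎

Let $T_1=T$. For a strip, let $T_i$ consist of the matrices on $B_i$ with columns in $U$, or rows in $V$, respectively. For a corner block, let $T_i=\{0\}$. Let $\mathcal M_i$ be the sum of $T_i$ and the matrices supported on $\Omega\cap B_i$. Then
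$$\dim\mathcal M_i\le d_i:=\dim T_i+|\Omega\cap B_i|,\qquad \sum_id_i=r(2k-r)+2r(n-k)+s=d.\tag{10}$$

**Lemma 4 (The sets $\mathcal K_i$ are nearly flat).** *Suppose $\sigma\le\delta$. W.h.p., for all $(\tilde X,\tau)$ satisfying (7) and every resolved block $i$,*
$$\|\tilde L_i-L_i\|\le Ce_i,\qquad X_i\in\mathcal K_i,\qquad \sup_{X'\in\mathcal K_i}\mathrm{dist}_\diamond(X'-X_i,\mathcal M_i)\le C\delta^{1/32}e_i.$$

*Proof.* See Appendix D. ∎

### D. The Gaussian Operator Near a Subspace

**Lemma 5.** *Let $\mathcal M$ be a fixed subspace with $\dim\mathcal M\le m-\lfloor g/2\rfloor$. With probability $1-O(1/n)$, every matrix $H$ satisfies*
$$\|H\|\le C\epsilon^{-3}\big(\|A\,\mathrm{vec}\,H\|+\mathrm{dist}_\diamond(H,\mathcal M)\big).$$

*Proof.* See Appendix E. ∎

## IV. Convergence Analysis

### A. Necessary Condition for Exact Recovery

**Lemma 6.** *If $m<d$ and $z=0$, then for every linear operator, every measurable decoder recovers $(L,S)$ with probability zero.*

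*Proof.* This is the usual dimension count. Given $\Omega$, the pair is almost surely a rational function of $d$ coordinates that have a joint density: the entries in the first $r$ rows or columns of $L$, and the values of $S$. Near almost every point, the map to $y$ has constant rank less than $d$. The set where the decoder succeeds meets each fiber at most once. By the constant rank theorem and Fubini's theorem, it is null. ∎

### B. Sufficient Condition for Exact and Stable Recovery

**Theorem 2 (Main result).** *Let Assumptions 1 and 2 hold. Let $g=g(n)\ge1$ satisfy $m=d+g\le n^2$ and $\epsilon=g/n^2\le1/2$. There is $C=C(\rho,\gamma,\sigma_S)$ such that, with*
$$\Gamma=\exp\big(C\log^2(1/\epsilon)\big),$$
*the weights in (3) lie in $[1/\Gamma,1]$ and w.h.p. the outputs of Algorithm 1 satisfy*
$$\|\hat L^{(t)}-L\|+\|\hat S^{(t)}-S\|\le\Gamma\,(\sigma+2^{-t})\qquad\text{for all }t\ge0.$$
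*In particular, $d+1$ noiseless measurements determine $(L,S)$, and any accuracy $2^{-t}$ is reached in time polynomial in $n$ and $t$.*

**Remark 1.** For white Gaussian noise, the operator can be given orthonormal rows, like the partial Haar operators of [1]. Let $B$ be the matrix of (3) and measure with $(BB^T)^{-1/2}B$. Multiply the data by $(BB^T)^{1/2}$. Then add independent Gaussian noise whose covariance is the noise variance times $9I-BB^T$. This returns (1) with nine times the noise variance.

### C. Proof of Theorem 2

*Step 1: There are enough measurements at every stage.* For $1\le j\le K+1$, let
$$\mathcal M^j=\mathcal M_1\oplus\dots\oplus\mathcal M_{j-1}\oplus\mathbb R^{B_j},\qquad B_{K+1}=\emptyset.$$
We claim that w.h.p., for all $j$,
$$\dim\mathcal M^j\le\sum_{i<j}d_i+|B_j|\le d+\lceil g/2\rceil=m-\lfloor g/2\rfloor.\tag{11}$$

For the seed, this follows from $\kappa^2<\alpha_0$. A fixed set of $R$ entries contains at least $\rho R/2$ points of $\Omega$, except with probability $e^{-cR}$. Apply this to the successive remainders of the corner with $R>\log n$. The failure probabilities sum to $o(1)$. It follows that $|B_j|\le\sum_{i\ge j}d_i$ for the strips and for the blocks of size $\lfloor\rho R/2\rfloor$. Every other block has $|B_j|\le\lceil g/2\rceil$. Now (10) gives (11).

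These $O(\log n)$ subspaces are independent of $A$, so Lemma 5 holds for all of them w.h.p. Each is invariant under $H\mapsto W\circ H$.

*Step 2: The error halves.* Initially (7) holds. Suppose it holds before an iteration, so that also $\sigma\le\delta\tau$. If $\sigma>\delta$, then $\tau>1/2$ throughout the algorithm and no block is ever resolved. So Lemma 4 is available whenever it is needed.

For $i>j$ we have $w_i\le\delta w_j<\sqrt\delta\,\tau$. By Lemma 4, the matrix obtained from $X$ by setting these blocks to zero is feasible. Its residual is at most $\sigma+C\sqrt\delta\,\tau$. Let $X'$ be the minimizer and $H=W\circ(X'-X)$. Then
$$\|A\,\mathrm{vec}\,H\|\le2\sigma+C\sqrt\delta\,\tau\le C\sqrt\delta\,\tau.$$
Since $w_ie_i=\tau$, Lemma 4 also gives
$$\mathrm{dist}_\diamond(H,\mathcal M^j)\le CK\delta^{1/32}\tau+C\sqrt\delta\,\tau.$$
By Lemma 5 and $K\le C/\epsilon$,
$$\|H\|\le C\epsilon^{-4}\delta^{1/32}\tau=Cc_0^{1/32}\tau\le\tau/2.$$
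Thus (7) is preserved.

*Step 3: The output.* At the end, $\tau\le\max\{\tau_02^{-t},\sigma/\delta\}$. If all blocks are resolved, Lemma 4 bounds the error by $C\sum_ie_i\le C\delta^{-K}\tau$. Otherwise $\tau>\delta^K$, and the zero output has error at most $\tau_0\le C\delta^{-K}\tau$. Both $K$ and $\log(1/\delta)$ are $O(\log(1/\epsilon))$, which proves the theorem. ∎

## V. Numerical Evaluation of the Region

Assumption 2 is equivalent to
$$\gamma<\gamma_{\max}(\rho)=\frac{1+\sqrt{1+\rho(1+\gamma_\star^{-2})}}{1+\gamma_\star^{-2}}.$$
The table gives rounded values of these formulas. No simulations are involved.

| $\rho$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|
| $a$ | 0.204 | 0.329 | 0.511 | 0.646 | 0.831 |
| $\gamma_{\max}$ | 0.42 | 0.35 | 0.22 | 0.15 | 0.07 |
| $\alpha_0$ at $\gamma_{\max}$ | 0.72 | 0.68 | 0.59 | 0.58 | 0.64 |

At $\rho=\gamma=0.05$, a setting used in [1], Theorem 2 recovers both components at rate $0.1475$. With unweighted Gaussian measurements, $\ell_1$ minimization needs rate $0.204$ to recover $S$ even when $L$ is known.

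## VI. Conclusions

In a large explicit region, efficient CRPCA needs at most one measurement more than the parameter count. The unknown support is paid for in dynamic range, and that cost is independent of $n$ at any fixed excess rate.

The proof treats square matrices with Gaussian factors, and its constants are far from practical. It does not determine the efficient threshold for rotationally invariant operators, or outside Assumption 2. We also do not know whether $\Gamma$ can be made polynomial in $1/\epsilon$.

## Appendix A: Proof of Theorem 1

In Appendices A and B, $L$ and $S$ denote the seed blocks.

### 1) Shapes

There are three types of indices: $k$ rows, $k$ columns and $r$ latent indices. Pairs of different types carry the independent variables $F_{ix}$, $G_{jx}$ and $\xi_{ij}=(S_{ij},D_{ij},Z_{ij})$. Each law is invariant under a sign change, which for $\xi_{ij}$ negates $S_{ij}$ and $Z_{ij}$. For each law, fix an orthonormal polynomial basis that contains $1$ and consists of even and odd polynomials.

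A *shape* $\alpha$ is a finite simple graph with typed vertices and a left and a right root, which may coincide. Its edges join different types and carry nonconstant basis polynomials. Only roots may be isolated. If $\alpha$ has $|\alpha|$ vertices, set
$$\mathsf Z_\alpha[i,j]=k^{1-|\alpha|/2}\sum\prod_{\text{edges}}(\text{edge polynomial}).$$
The sum is over injective, type-preserving labelings that send the roots to $i$ and $j$.

By independence, $\mathsf Z_\alpha$ has mean zero if $\alpha$ has an edge, nonisomorphic shapes are orthogonal, and $k^{-2}\mathbb E\|\mathsf Z_\alpha\|_F^2$ converges. We write $\simeq$ for equality up to a finite combination of shapes whose coefficients tend to zero.

A shape is *balanced* if the vertices meeting an odd number of odd edges are exactly its two roots, or none when the roots coincide. The roots of a balanced shape are joined by a path.

We define three classes recursively.

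- A *chain* is a series composition of $l\ge0$ primes. The empty chain gives $\sqrt kI$.
- A *long chain* has $l\ge2$ and runs from a row to a column.
- A *prime* is a single odd edge, or a balanced parallel composition of at least two branches, or the transpose of one. The branches are long chains and at most one single edge.

In these shapes every vertex lies on a simple path between the roots. No interior vertex separates the roots of a prime. The interior of a long chain is connected.

### 2) Two product rules

To multiply two shapes, group the labelings by their overlap. Expand each doubled edge in the basis, and delete the nonroot vertices that become isolated. Each deleted vertex contributes a factor asymptotic to $k$ or $r$. A deleted vertex must be shared, and all its edges must be doubled with equal polynomials.

*Entrywise products.* Suppose $q$ interior vertices are shared and $p$ are deleted. The resulting shape has a coefficient of order $k^{(p-q)/2}$. This is bounded, so entrywise products respect $\simeq$.

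A term survives only if $p=q$. Then the shared set is closed under adjacency in the interiors of both factors. Multiplying a parallel composition of long chains by another long chain therefore either appends that chain or cancels it against an isomorphic branch. This is the Hermite recursion.

Let $H$ be a combination of long chains with limiting variance $v$. It follows that the $j$-th monic Hermite polynomial for $\mathcal N(0,v)$, applied entrywise to $H$, is $\simeq$ the $j$-fold parallel composition of $H$. Multiplying by a nonconstant basis polynomial of $\xi$ adds an edge between the roots. Taking expectations gives
$$(\xi_{11},H_{11})\to(\xi,h)\ \text{ in moments},\qquad h\sim\mathcal N(0,v)\text{ independent of }\xi.\tag{12}$$

*Matrix products.* Consider $k^{-1/2}\mathsf Z_\alpha\mathsf Z_\beta$ for balanced shapes. The resulting shapes are balanced. Suppose $q$ vertices are shared, including the summation vertex, and $p$ are deleted. The coefficient is of order $k^{(1+p-q)/2}$.

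Follow a path in $\alpha$ from its left root to its right root. The first shared vertex is the left root or has an undoubled edge, so it is not deleted. Hence $p\le q-1$, and matrix products respect $\simeq$.

Now let $\alpha=\pi_1\cdots\pi_l$ be a chain and $\beta=\pi$ a prime. The term with $q=1$ is the concatenation. In any other surviving term, exactly one shared vertex $x$ remains. The deleted set is then nonempty, and $x$ is its only outside neighbor in either shape.

Every vertex of $\pi$ lies on a simple path between its roots. So the deleted set contains the summation vertex, and $x$ lies on every such path. Since $\pi$ is prime, $x$ is its right root and the rest of $\pi$ is deleted. In $\alpha$, the vertex $x$ is a junction or the left root, and the part after it is a copy of $\pi^T$. Therefore
$$k^{-1/2}\mathsf Z_{\pi_1\cdots\pi_l}\mathsf Z_\pi\simeq\mathsf Z_{\pi_1\cdots\pi_l\pi}+c(\pi_l,\pi)\,\mathsf Z_{\pi_1\cdots\pi_{l-1}}.\tag{13}$$
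Here $c(\pi_l,\pi)$ is the limiting covariance of the entries of $\mathsf Z_{\pi_l}$ and $\mathsf Z_\pi^T$, times $\gamma_0$ if the summation vertex is latent. The last term is absent if $l=0$.

Let $N$ be a combination of row–column primes with limiting variance $u$. By (13), the rule for multiplying words in $F,G,N$ and their transposes depends only on $u$ and $\gamma_0$. It is thus the same as for $N=\sqrt uZ$. So are all limiting mixed moments, since they are coefficients of the empty word. The only row–column word of length one is $N$. Hence every odd polynomial $f$ satisfies
$$f(L+N)\simeq c_fN+\text{long chains},\tag{14}$$
with the same $c_f$ as in the Gaussian case.

### 3) Lipschitz denoisers

Say that a matrix sequence has *chain type* if it can be approximated arbitrarily well, in $\limsup k^{-2}\mathbb E\|\cdot\|_F^2$, by fixed combinations of long chains. Define *prime type* in the same way using row–column primes. The approximants can be rescaled to have the exact limiting variance.

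(a) *Let $H$ have chain type and variance $v$. Let $\phi(\xi,h)$ be Lipschitz and odd under the joint sign change, with $\mathbb E[h\,\phi(\xi,h)]=0$. Then $\phi(\xi,H)$ has prime type and variance $\mathbb E\phi^2$.*

By the Lipschitz property we may replace $H$ by an approximant. By (12) we may then truncate the expansion of $\phi$ in products of basis and Hermite polynomials. The terms $1$ and $h$ are absent, and every other odd term gives primes.

(b) *Let $N$ have prime type and variance $u>0$. Let $f$ be odd and Lipschitz, with $k^{-2}\mathbb E\langle f(L+\sqrt uZ),Z\rangle\to0$. Then $f(L+N)-L$ has chain type, with the same variance as in the Gaussian case.*

The matrix map $f$ is $\mathrm{Lip}(f)$-Lipschitz in Frobenius norm, so we may replace $N$ by an approximant. The mean singular value distribution of $(L+N)/\sqrt k$ converges in moments to the compactly supported limit of the Gaussian case. We may therefore approximate $f$ by odd polynomials and apply (14). The hypothesis on $f$ makes their coefficients $c_f$ tend to zero.

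### 4) Choice of the parameters

The error $H^{(0)}=-L$ has chain type and variance $v_0=1$. Suppose $H^{(t)}=M^{(t)}-L$ has chain type and variance $v=v_t$. If $v=0$, keep the iterate unchanged from then on.

Otherwise let $\varphi=\mathrm{clip}_{\lambda\sqrt v}(S_{11}-h)$ and $p=\mathbb P(|S_{11}-h|\le\lambda\sqrt v)$. Stein's lemma gives $\mathbb E[h\varphi]=-pv$. The risk of soft thresholding is $\mathbb E(h+\varphi)^2\le av$. Hence
$$\mathbb E\varphi^2\le(2p-1+a)v\le\frac{p^2v}{1-a},\qquad p\ge\frac{1-a}2.\tag{15}$$
Take $\chi_t=1/(\bar Dp)$. By (a) and $\mathbb ED^2\le\bar D$, the error $R^{(t)}-L$ has prime type, with variance
$$0<u_t\le\Big(\frac1{\bar D(1-a)}-1\Big)v_t.$$

For the spectral step we use a result of He et al. [16, Lemma 1, Sec. V and App. A]. In the Gaussian model $L+\sqrt uZ$, the optimal singular value shrinker is continuous and has limiting risk $\mathsf m(u)$. The ratio $\mathsf m(u)/u$ decreases in $u$ from the limit $b_0$ at $u=0$. This result does not depend on their conjecture. By approximation, for every $u>0$ some odd Lipschitz $f$ has limiting risk at most $bu$.

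For all small $u$, one fixed $f$ suffices. Take it to be zero near the origin and the identity near the nonzero spectrum of $L/\sqrt k$. It then computes the best rank-$r$ approximation, whose risk is $b_0u+O(u^{3/2})$ by first-order perturbation.

With $u=u_t$ and $R=L+\sqrt uZ$, define $p'$ by $k^{-2}\mathbb E\langle R-f(R),\sqrt uZ\rangle\to p'u$. Put $f_t(x)=x-(x-f(x))/p'$. The calculation in (15) gives $p'\ge(1-b)/2$. Together with (b), it shows that $H^{(t+1)}$ has chain type and variance $v_{t+1}\le u_tb/(1-b)$.

Since $b<\bar D(1-a)$, we obtain $v_{t+1}\le\theta v_t$ for a constant $\theta<1$. All but finitely many steps use the fixed $f$, so the Lipschitz constants are bounded. The convergence in law follows from (12) and exchangeability of the entries. ∎

## Appendix B: Proof of Lemma 2

Fix $\nu\le1$ and a fold $\ell$, and put $H=M_\ell-L-\nu Z$. On this fold,
$$L^\circ-L-\nu Z=\big[H-\mathrm{clip}_\omega(H)\big]+\big[\psi(S-H)+\mathrm{clip}_\omega(H)\big].\tag{16}$$

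The matrix $M_\ell$ does not use the entries of $S$ on the fold. Condition on everything else. By (5), the second bracket has independent, centered entries bounded by $C\omega$. Its operator norm is at most $C\omega\sqrt k$, except with exponentially small probability.

It remains to bound the first bracket. Call it $E$, extended by zero off the fold.

*A Lipschitz representation.* Write $S_{ij}$ and $\upsilon_{ij}$ as quantile transforms of standard Gaussians. These transforms are Lipschitz, and the first is odd. Replace $F$ and $G$ by their projections onto the operator norm ball of radius $3\sqrt k$. This changes them with exponentially small probability. Then $H$ is a $C_2$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector, where $C_2=C^{t_0+1}$.

*Few entries are large.* Let $\zeta'=8\exp(-\omega^2/(32\theta^{t_0}))$. Changing the noise level from $0$ to $\nu$ changes $H_{11}$ by at most $C_2\nu$ in $L^2$. So Theorem 1 gives $\mathbb P(|H_{11}|>\omega/2)\le\zeta'/2$ for large $k$, uniformly over $\nu\le\nu_0$, if $\nu_0$ is small.

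The number of entries above $\omega$ in row $i$ is at most $\sum_j\min\{1,(2|H_{ij}|/\omega-1)_+\}$. This function has mean at most $\zeta'k/2$ and Lipschitz constant $2C_2\sqrt k/\omega$. The same holds for columns. Let $\mathcal O$ be the event that $\{|H_{ij}|>\omega\}$ is $\zeta'$-thin. By Gaussian concentration, $\mathcal O$ fails with exponentially small probability.

*The norm of $E$.* Condition on the variables $\upsilon_{ij}$, and put $q=\zeta'^{-1/4}$. Let $x,x'$ be in the unit ball, with at least one of them bounded entrywise by $q/\sqrt k$.

Two realizations of $E$ in $\mathcal O$ differ on a $2\zeta'$-thin set. So $x^TEx'$ is $C_2q\sqrt{2\zeta'}$-Lipschitz on $\mathcal O$. Negating $F$, $S$ and $Z$ preserves $\mathcal O$ and negates $E$. Extend $x^TEx'$ to the whole space with the same Lipschitz constant, and take its odd part under this sign change. The result has mean zero and agrees with $x^TEx'$ on $\mathcal O$.

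Each convex body of test vectors has a $1/4$-net of size $9^k$ in its own norm. Concentration and a union bound therefore give $|x^TEx'|\le CC_2q\sqrt{\zeta'k}$ for all such pairs.

If both vectors are $k/q^2$-sparse, use the Lipschitz constant $C_2$ and a net of size $\exp(Ckq^{-2}\log q)$. This gives the bound $CC_2q^{-1}\sqrt{k\log q}$.

Every unit vector is the sum of a vector bounded by $q/\sqrt k$ and a $k/q^2$-sparse vector. Hence
$$\|E\|_{op}\le CC_2\,\zeta'^{1/5}\sqrt k,$$
except with exponentially small probability.

*Conclusion.* Summing (16) over the folds gives
$$\|L^\circ-L\|_{op}\le C\big(\omega+C_2\zeta'^{1/5}+\nu_0\big)\sqrt k.$$
As $t_0$ grows, $C_2$ grows exponentially while $\zeta'$ decays doubly exponentially. Choose $\omega$, then $t_0$, then $\nu_0\le\eta/3$, so that the right side is at most $\eta\sqrt k/2$.

Take a union bound over a grid of mesh $1/k$ in $[0,\nu_0]$. Between grid points $L^\circ$ changes by $O(1)$ in Frobenius norm. This proves the first claim for all $\nu$.

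Every row and column of $Y-L^\circ-S$ now has Euclidean norm at most $2\eta\sqrt k$. It therefore has at most $4\eta k$ entries above $\sqrt\eta$. W.h.p., every row and column of $S$ has at most $C\sqrt\eta\,k$ nonzero entries of magnitude at most $2\sqrt\eta$. Every misclassified entry is of one of these two kinds, and $4\eta+C\sqrt\eta\le\zeta$ for small $\eta$. ∎

## Appendix C: Proof of Lemma 3

**Part 1.** A unit vector $x$ that violates the inequality has $\langle w,x\rangle\le c\sqrt k$ for every $w\in\partial\|s'\|_1$. For a standard Gaussian vector $\mathsf g$, the set of such $x$ therefore has Gaussian width at most
$$\mathbb E\,\mathrm{dist}(\mathsf g,\lambda\,\partial\|s'\|_1)+\lambda c\sqrt k\le(\sqrt a+\lambda c+o(1))\sqrt k.$$
Here we used that w.h.p. every $s'$ has $(\rho+o(1))k$ nonzero entries.

By Gordon's theorem [23], a uniform $r$-dimensional subspace misses a subset of the sphere of width at most $\sqrt{k-r}-c'\sqrt k$, except with exponentially small probability. By (2), $a<1-\gamma_0$, so this applies for small $c$. A union bound over the rows and columns completes Part 1.

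**Part 2.** By (2) we can fix $p$ with $b_0<p<1-\rho$. Write the complement of $\Omega$ in the seed as $\Omega_1\cup\Omega_2$, with independent Bernoulli sets of densities $p$ and $p'>0$.

*Step 1: A trace bound.* For fixed $\beta\in(0,1)$, let
$$\mathcal R=P_T(\beta+P_TP_{\Omega_1}P_T)^{-1}P_T.$$
We claim that w.h.p. $\mathrm{tr}\,\mathcal R\le Ck^2$, with $C$ independent of $\beta$.

Let $\mathcal R^e$ be the same operator with the entry $e$ removed from $\Omega_1$, and put $q_e=\mathcal R^e_{ee}$. The Sherman–Morrison formula gives
$$\mathcal R_{ee}\le q_e,\qquad \sum_{e\in\Omega_1}\frac{q_e}{1+q_e}=\mathrm{tr}(P_{\Omega_1}\mathcal R)\le\dim T.\tag{17}$$

For fixed $\Omega_1$, each entry $\mathcal R^e_{ef}$ is a $C\beta^{-2}$-Lipschitz function of the two rotations that generate $U$ and $V$. It is therefore subgaussian at scale $C_\beta k^{-1/2}$. If $f\ne e$, its mean is zero: flip the sign of a row or column containing exactly one of $e$ and $f$. Thus
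$$\mathbb E\max_{f\ne e}(\mathcal R^e_{ef})^2\le C_\beta\frac{\log k}k,\qquad \sum_f(\mathcal R^e_{ef})^2\le\beta^{-2}.$$

Adding or removing $f$ changes $q_e$ by at most $(1+\beta^{-1})(\mathcal R^e_{ef})^2$. The Efron–Stein inequality in $\Omega_1$, together with concentration in $(U,V)$, now gives $\mathrm{Var}\,q_e\to0$.

The $q_e$ are identically distributed, and $q_e$ is independent of the event $e\in\Omega_1$. So (17) yields $\mathbb Eq_e\le b_0/(p-b_0)+o(1)$. Chebyshev's inequality for $k^{-2}\sum_eq_e$ proves the claim.

*Step 2: A violating matrix is approximately sparse.* For a small $\epsilon_1>0$, let
$$\mathcal H=\{H\in T:\ \|H\|_F\le1,\ \|P_{\Omega_1}H\|_1\le\epsilon_1k\}.$$
For $H\in\mathcal H$ and an independent standard Gaussian matrix $Z$,
$$\langle Z,H\rangle=\beta\langle\mathcal RZ,H\rangle+\langle\mathcal RZ,P_{\Omega_1}H\rangle\le\beta\|\mathcal RZ\|_F+\|\mathcal RZ\|_4\sqrt{\epsilon_1k}.$$
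The last term uses $\|x\|_{4/3}^2\le\|x\|_1\|x\|_2$. Since $\beta^2\,\mathrm{tr}\,\mathcal R^2\le\beta\,\mathrm{tr}\,\mathcal R$, the Gaussian width of $\mathcal H$ is at most $Ck(\sqrt\beta+\sqrt{\epsilon_1}/\beta)$. Take $\beta=\epsilon_1^{1/3}$.

Symmetrization and contraction give
$$\mathbb E_{\Omega_2}\sup_{H\in\mathcal H}\big(p'\|H\|_1-\|P_{\Omega_2}H\|_1\big)\le C\epsilon_1^{1/6}k.$$
The supremum is a convex 1-Lipschitz function of the indicators of $\Omega_2$. By Talagrand's inequality, the bound also holds w.h.p.

Now suppose $H\in T$ has $\|H\|_F=1$ and $\|P_{\Omega^c}H\|_\sharp\le\epsilon_1$. Then $\|P_{\Omega^c}H\|_1\le\epsilon_1k$. Hence $\|H\|_1\le\epsilon_2k$, where $\epsilon_2=C\epsilon_1^{1/6}$.

*Step 3: No such matrix exists.* Fix $\gamma'\in(\gamma_0,1/2)$. For a fixed unit vector $x$, we have $\|P_Ux\|_2^2\le(\gamma_0+\gamma')/2$ except with exponentially small probability. Take a net of sparse vectors. It shows that w.h.p. every vector in $U$ or $V$ has at most a fraction $\gamma'$ of its energy on any $ck$ coordinates.

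Let $I,J\subset[k]$ have complements of size at most $ck/2$. For $x\in U$ and $I'\subset I$ with $|I'|\le ck/2$,
$$\|x_{I'}\|_2^2\le\gamma'\|x\|_2^2-\|x_{I^c}\|_2^2\le\gamma'\|x_I\|_2^2,$$
and likewise for $V$.

Let $\Pi$ be the projection of $\mathbb R^I$ onto the restriction of $U$. Since $H\in T$, the rows of $(1-\Pi)H_{I\cdot}$ lie in $V$. Apply the last display to the columns of $\Pi H_{IJ}$ and to the rows of $(1-\Pi)H_{IJ}$. These two matrices are orthogonal, so
$$\|P_\Delta H_{IJ}\|_F^2\le2\gamma'\|H_{IJ}\|_F^2\qquad\text{for every }(c/2)\text{-thin set }\Delta.\tag{18}$$

Take $\Delta=\{|H_{ij}|>1/k\}$. Then $|\Delta|\le\epsilon_2k^2$ and $\|P_{\Delta^c}H\|_F^2\le\epsilon_2$. Let $I$ and $J$ be the rows and columns containing at most $\sqrt{\epsilon_2}\,k$ points of $\Delta$. Their complements have size at most $\sqrt{\epsilon_2}\,k$. Applying (18) to $\Delta\cap(I\times J)$ gives $\|H_{IJ}\|_F^2\le\epsilon_2/(1-2\gamma')$.

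Vectors in $V$ have at least half their energy on $J$. Hence $\|(1-\Pi)H_{I\cdot}\|_F\le C\sqrt{\epsilon_2}$.

Part 1, applied to $\pm x$, shows that every $x\in U$ has $\ell_1$ mass at least $c\sqrt k\|x\|_2$ on the uncorrupted entries of each column. Removing $I^c$ loses at most $\epsilon_2^{1/4}\sqrt k\|x\|_2$. Therefore
$$c\|\Pi H_{I\cdot}\|_F\le\|P_{\Omega^c}\Pi H_{I\cdot}\|_\sharp\le\epsilon_1+C\sqrt{\epsilon_2}.$$
Thus $\|H_{I\cdot}\|_F^2\le C\epsilon_2$, and by symmetry $\|H_{\cdot J}\|_F^2\le C\epsilon_2$.

Finally, apply (18) to the whole seed and the thin set $I^c\times J^c$. This gives $1=\|H\|_F^2\le C\epsilon_2+2\gamma'$, which is false for small $\epsilon_1$. ∎

## Appendix D: Proof of Lemma 4

For small $c_0$, (9) gives $\nu\le\nu_0$. We work on the events of Lemmas 2 and 3.

*Seed.* Consider one repetition, and put $H=M-L_1$ and $E=\tilde X_1-X_1$. Let $\hat M$ be the best rank-$r$ approximation of $M$, with spaces $\hat U,\hat V$. Since $\|H\|_{op}\le2\eta\sqrt k$, Wedin's bounds give
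$$\|P_{\hat U}-P_U\|_{op}\le C\eta,\qquad\|P_{\hat U}-P_U\|_F\le C\|H\|_F/\sqrt n,\tag{19}$$
and likewise for $V$. Also,
$$P_{\hat T}^\perp L_1=(P_U-P_{\hat U})(L_1-\hat M)P_{\hat V}^\perp.\tag{20}$$
So $\|P_{\hat T}^\perp L_1\|_F\le C\eta\|H\|_F$.

Let $(i,j)\in\Omega\setminus\Lambda$ be a seed entry. Its residual $(S_1+E-H)_{ij}$ is dominated by at least $2\zeta k$ masked residuals in its row or in its column. At least $\zeta k$ of these lie outside $\Omega\setminus\Omega^\circ$, and so are bounded by the corresponding entries of $|E-H|$. The squared residual is therefore at most
$$\frac{\|(E-H)_{i\cdot}\|_2^2+\|(E-H)_{\cdot j}\|_2^2}{\zeta k}.$$
These positions form a $\zeta$-thin set. Summing over them gives
$$\|P_{\Lambda^c}S_1\|_F\le3\|E-H\|_F,\qquad\|P_{\Lambda^c}S_1\|_\sharp\le3\sqrt\zeta\,\|E-H\|_F.$$

The set $\Lambda\setminus\Omega$ is $4\zeta$-thin. For small $\eta$, Lemma 3(2) and (19) give $\|P_{\Lambda^c}H'\|_\sharp\ge c\|H'\|_F$ for all $H'\in\hat T$. Comparing the minimizer $M'$ with the feasible point $P_{\hat T}L_1$ yields
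$$\|M'-L_1\|_F\le C(\eta+\sqrt\zeta)\|H\|_F+C\|E\|_F\le\tfrac12\|H\|_F+C\|E\|_F.$$
The final projection is onto a convex set containing $L_1$, so it does not increase the error. After the prescribed repetitions, $\|\tilde L_1-L_1\|\le Ce_1$.

By (19) and the Cauchy–Schwarz inequality, the final spaces satisfy
$$|(P_{\hat U}-P_U)H'|_*\le Ce_1\|H'\|\quad\text{for every }H',\tag{21}$$
and likewise for $V$. With (20), this gives $|Q_1(L_1)|_*\le Ce_1^2$.

*Strips.* For a column strip, (19) and $\|L\|_{op}\le C\sqrt n$ give $\|Q_i(L_i)\|\le Ce_1\le C\delta e_i$.

By (19), Lemma 3(1) holds on $\hat U$ with a smaller constant. Write a column of $\tilde X_i$ as $P_{\hat U}l+s'+z'$, where $l$ and $s'$ are the true columns. Let $P_{\hat U}l-x$ be its $\ell_1$ fit. Then
$$c\sqrt k\,\|x\|_2\le\|s'+x\|_1-\|s'\|_1\le2\|z'\|_1\le2\sqrt k\,\|z'\|_2.$$
Summing squares over the columns gives $\|\tilde L_i-L_i\|\le Ce_i$.

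*Corner.* The true corner equals $L_{\rm row}L_1^+L_{\rm col}$. The outer factors and their estimates have operator norm $O(\sqrt n)$, and the middle ones $O(n^{-1/2})$. Since the ranks agree, $\|\tilde L_1^+-L_1^+\|_F\le C\|\tilde L_1-L_1\|_F/n$. Replacing one factor at a time gives $\|\tilde L_i-L_i\|\le Ce_{K_0}\le C\delta e_i$.

In all three cases, $|Q_i(L_i)|_*\le C\sqrt\delta\,e_i$. By (21), every $L'$ on $B_i$ also satisfies
$$\mathrm{dist}_\diamond(L'-L_i,T_i)\le|Q_i(L')-Q_i(L_i)|_*+C\sqrt\delta\,\|L'-L_i\|.\tag{22}$$

*Sparse part.* The number of nonzero entries of $S$ of magnitude at most $2\delta^{1/4}$ is binomial, with mean at most $C\delta^{1/4}n^2$. By Chebyshev's inequality, it is w.h.p. at most $C\delta^{1/8}n^2$.

Put $x=\delta^{-1/16}e_i\le\delta^{1/4}$. Since $\|\tilde S_i-S_i\|\le Ce_i$, at most $C\delta^{1/8}n^2$ entries have error above $x$. Hence $\tilde\Omega_i$ and $\Omega\cap B_i$ differ in at most $C\delta^{1/8}n^2$ places.

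A missed entry has magnitude at most $2x$, or at most twice its error. Therefore
$$\|P_{\tilde\Omega_i^c}S_i\|\le Cx\delta^{1/16}+Ce_i\le Ce_i,\qquad|P_{\tilde\Omega_i^c}S_i|_{4/3}\le C\delta^{1/32}e_i.$$
Thus $(L_i,S_i)$ satisfies (8) for large $C_1$, and $X_i\in\mathcal K_i$.

Now take any $(L',S')$ satisfying (8). The part of $P_{\Omega^c}(S'-S_i)$ outside $\tilde\Omega_i$ is controlled by (8). The remaining part has at most $C\delta^{1/8}n^2$ entries and norm at most $Ce_i$. So
$$|P_{\Omega^c}(S'-S_i)|_{4/3}\le C\delta^{1/32}e_i.$$
Together with (22), this proves the last claim. ∎

## Appendix E: Proof of Lemma 5

We identify matrices with vectors and use two results for a standard Gaussian matrix $B$ of size $p\times q$.

- By [24], for a bounded symmetric set $\mathcal C$ with Gaussian width $w$ and radius $R$, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in\mathcal C}\big|\|Bx\|_2-\sqrt p\,\|x\|_2\big|\le C(w+uR).$$
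- By [25], if $p\ge q$, then
$$\mathbb P\big(\sigma_{\min}(B)\le u(\sqrt p-\sqrt{q-1})\big)\le(Cu)^{p-q+1}+e^{-cp}.$$

The unit ball of $|\cdot|_\diamond$ has radius at most $n^{3/2}$. Its width is at most $n^{3/2}\,\mathbb E(\|Z\|_{op}+\|Z\|_4)\le Cn^2$. The same bounds hold for its projection $\mathcal C$ onto $\mathcal M^\perp$.

Write $H=H'+H''$ with $H'\in\mathcal M$ and $H''\perp\mathcal M$. Put $x=\mathrm{dist}_\diamond(H,\mathcal M)$, so that $H''\in x\mathcal C$.

If $g=1$, then $\|H''\|\le\sqrt n\,x\le\epsilon^{-1/2}x$. If $g\ge2$, let $\Pi$ project onto $\lfloor g/2\rfloor$ directions orthogonal to $A\mathcal M$. Given $A|_{\mathcal M}$, the map $n\Pi A|_{\mathcal M^\perp}$ is standard Gaussian, and $\Pi AH''=\Pi AH$. The first result, with $u=\sqrt n$, gives
$$\sqrt{\lfloor g/2\rfloor}\,\|H''\|_F\le n^2(\|AH\|+Cx).$$
In both cases, $\|H''\|\le C\epsilon^{-1/2}(\|AH\|+x)$.

The second result, with $u=c\epsilon$, gives $\sigma_{\min}(A|_{\mathcal M})\ge c\epsilon^2$. The failure probability is at most $\epsilon^{\lfloor g/2\rfloor+1}+e^{-cm}=O(1/n)$. Hence
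$$\|H'\|\le C\epsilon^{-2}\big(\|AH\|+3\|H''\|\big),$$
and the lemma follows. ∎
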